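# A weighted semismooth Newton method with a global Õ(√p) iteration bound for the inner problems of matrix spectral norm approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual proximal point algorithm of Chen, Liu, Sun and Toh for matrix spectral norm approximation solves its inner problems by a semismooth Newton-CG method. They prove local superlinear convergence under the Slater and constraint nondegeneracy conditions, but give no iteration bound. We safeguard their method by a deterministic weighted semismooth Newton step. Whenever the inner problem has a solution, the new method attains accuracy $\epsilon$ from any starting point in $O(\sqrt p\,(\log N)^C\log(1/\epsilon))$ iterations. Here $p$ is the number of unknowns, $N$ is proportional to the sum of the matrix dimensions and the number of constraints, and $C$ is an absolute constant. The size of the data, the proximal parameter and the initial distance enter only inside the last logarithm. Under the two original conditions, the superlinear order is retained. We work in exact arithmetic with exact eigenvalue decompositions; a weighted step takes polylogarithmically many rounds of dense linear algebra.

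**Keywords** Spectral norm approximation · Semismooth Newton method · Iteration complexity · Lewis weights

**Mathematics Subject Classification** 90C25 · 90C22 · 90C60

## 1 Introduction

Let $A_0,\dots,A_p\in\Re^{m\times n}$ with $m\le n$, and write $\mathcal A^*y=\sum_{i=1}^p y_iA_i$. Matrix norm approximation is the problem

$$\min_{y\in\Re^p}\{\|A_0-\mathcal A^*y\|_2\mid By-b\in\mathcal Q\},\qquad \mathcal Q=\{0\}^{n_1}\times\Re^{n_2}_+ .\tag{1}$$

Fastest mixing Markov chains and Chebyshev polynomials of a matrix are found by solving (1). In the latter example $p$ is the degree, which is usually much smaller than $m$.

Chen, Liu, Sun and Toh [4] apply the proximal point algorithm (PPA) to the dual of (1). For a dual point $(Z^k,w^k)$ and a parameter $\lambda>0$, put $Y(y)=Z^k-\lambda(\mathcal A^*y-A_0)$ and $v(y)=w^k-\lambda(By-b)$. Up to an additive constant, their inner problem is

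$$\max_{y\in\Re^p}\ \theta(y):=-\frac1{2\lambda}\Big(\|Y(y)\|^2-\|Y(y)-\Pi_{\mathcal B}(Y(y))\|^2+\|\Pi_{\mathcal Q^*}(v(y))\|^2\Big),\tag{2}$$

where $\mathcal B$ is the unit nuclear norm ball and $\Pi$ denotes metric projection. They solve (2) by a semismooth Newton-CG method. Under a Slater condition its accumulation points are optimal. If primal constraint nondegeneracy also holds, it converges with a prescribed order $1+\tau\le2$ [4, Theorems 4.1 and 4.2]. Neither theorem says how long it takes to reach a given accuracy.

Later work has weakened the regularity needed for fast local convergence of related methods [5–7]. Global rates are known for regularized semismooth Newton methods [1], but they are sublinear, or linear with a ratio that depends on the conditioning.

Bounds that are logarithmic in the data come from other methods. Per digit of accuracy, an interior point method for a conic reformulation of (2) takes $O(\sqrt{m+n_2})$ Newton steps [10]. A cutting plane method takes $\tilde O(p)$ successive singular value decompositions [13]. The randomized parallel method of [3] depends more weakly on $p$, but polynomially on $1/\epsilon$.

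Lee and Sidford [8] obtained $\tilde O(\sqrt p)$ steps per digit for linear programs. Song and Zhang [12] recently extended their barrier to linear matrix inequalities in $p$ variables. This covers (1), but not (2). Even the epigraph of $\max(y,0)^2$ has a nonexposed face and so is not a spectrahedron [11], while the usual lifting of (2) adds $mn$ variables.

In this paper we prove an $\tilde O(\sqrt p)$ bound for (2). Firstly, we compare the quadratic penalty of a linear matrix inequality with its generalized Hessian, globally and with absolute constants. Secondly, we construct a convex weight function whose curvature absorbs the error in this comparison. It starts from a Lewis weight potential [8, 9, 12], for which we claim no novelty. The new ingredient is a family of shifted geodesic envelopes that caps the weights at each dyadic scale. Thirdly, we combine the resulting Newton step with that of [4]. The combined method has the global bound without Slater, nondegeneracy, strict complementarity or error bound assumptions, and it keeps the local order of [4] under the hypotheses used there (Theorem 4.2).

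Section 2 proves two matrix inequalities. Section 3 constructs the weight function. Section 4 presents the algorithms and their analysis, and Sect. 5 concludes.

**Notation** $\mathbb S^N$ is the space of symmetric matrices of order $N$, and $X=X_+-X_-$ is the decomposition into positive and negative parts. The Frobenius or Euclidean norm, and the operator norm it induces, are written $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$. The dilation of a rectangular matrix $T$ is $\begin{pmatrix}0&T\\T^T&0\end{pmatrix}$. The letter $C$ denotes absolute constants.

## 2 Preliminaries

The first estimate concerns trace functions under congruence.

**Proposition 2.1** *Let $T,\Xi$ be symmetric and $T_s=e^{s\Xi/2}Te^{s\Xi/2}$. Let $\phi$ be even and $C^2$ on $\Re$ (on $\Re\setminus\{0\}$ if $T$ is nonsingular). Suppose that $\omega(u)=u\phi'(u)$ satisfies $0\le u\omega'(u)\le\nu\omega(u)$ with $\nu\ge1$. Put*

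$$\varphi(s)=\mathrm{Tr}\,\phi(T_s),\qquad \pi(s)=\langle\omega(T_s),\Xi^2\rangle,\qquad \varrho=\varphi(1)-\varphi(0)-\varphi'(0).$$

(i) *$\varphi'(s)=\langle\omega(T_s),\Xi\rangle$ and $0\le\varphi''\le2\nu\pi$.*

(ii) *If $\|\Xi\|_2\le1/(2\nu)$, then $\varrho\le3\nu\pi(0)$.*

(iii) *If $T\succ0$, $\omega(u)=|u|^{1/r}$ with $r\ge1$, and $\|\Xi\|_2\le1/2$, then $\varrho\ge\pi(0)/(11r)$.*

*Proof* The formula for $\varphi'$ follows from $\dot T_s=(\Xi T_s+T_s\Xi)/2$. In an eigenbasis of $T_s$, with eigenvalues $u_i$, the Daleckii–Krein formula [2] shows that $\frac{d}{ds}\omega(T_s)$ has entries $c_{ik}\Xi_{ik}$, where

$$c_{ik}=\frac{\omega(u_i)-\omega(u_k)}{u_i-u_k}\cdot\frac{u_i+u_k}2\ge0 .$$

Let $|u_i|\ge|u_k|$. If $u_iu_k\le0$, then $c_{ik}\le\omega(u_i)/2$. Otherwise $\omega(u_k)\ge(u_k/u_i)^\nu\omega(u_i)$, and Bernoulli's inequality gives $c_{ik}\le\nu\omega(u_i)$. Thus $\sum c_{ik}X_{ik}^2\le2\nu\langle\omega(T_s),X^2\rangle$ for symmetric $X$, which proves (i).

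Applying this to $\Xi$ and $\Xi^2$, the Cauchy–Schwarz inequality gives $|\pi'|\le2\nu\|\Xi\|_2\pi$. In (ii) we therefore have $\pi(0)/e\le\pi(s)\le e\pi(0)$ on $[0,1]$, and the claim follows. In (iii) take $\nu=1$. Concavity gives $c_{ik}\ge\omega(u_i)/(2r)$, so $\varphi''\ge\pi/(2r)$. □

Define the quadratic penalty and its Bregman distance by

$$f(L)=\tfrac12\|L_+\|^2=\min_{S\succeq0}\tfrac12\|L+S\|^2,\qquad D_f(L,H)=f(L+H)-f(L)-\langle L_+,H\rangle .$$

Work in an eigenbasis of $L$. Let block 1 contain the eigenvalues $z_i\ge0$ and block 2 the eigenvalues $-s_k<0$. A standard generalized Hessian of $f$ [14] has the quadratic form

$$q_L(H)=\|H_{11}\|^2+2\sum_{i,k}\frac{z_i}{z_i+s_k}(H_{12})_{ik}^2 .$$

For $S\succeq0$, we measure the violation of $-S\preceq H\preceq S$ by

$$e_S(H)=\|(H-S)_+\|^2+\|(-H-S)_+\|^2 .$$

This quantity is nonincreasing in $S$.

**Proposition 2.2** *For all $L,H\in\mathbb S^N$ and $S=L_-$,*

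$$q_L(H)\le C\big(D_f(L,H)+e_{S/2}(H)\big),\qquad D_f(L,H)\le C\big(q_L(H)+e_{S/2}(H)\big).$$

*Proof* Suppose that $\begin{pmatrix}K&X\\X^T&K'\end{pmatrix}\succeq0$. Then $\|X\|^2\le\|K\|\|K'\|$. If $K\preceq K_1+K_2$ with $K_i\succeq0$, then $X=X_1+X_2$ with $\begin{pmatrix}K_i&X_i\\X_i^T&K'\end{pmatrix}\succeq0$. Indeed, one may take $X_i=K_i(K_1+K_2)^\dagger X$.

Put $Z=L_+$, $Z'=(L+H)_+$, $S'=(L+H)_-$ and $\dot Z=Z'-Z$. Then $H=\dot Z-S'+S$ and $D_f=\frac12\|\dot Z\|^2+\langle Z,S'\rangle$.

For the first inequality, let $E=(S'-2S)_+$. Then $\|S'_{11}\|\le\|E\|\le\|\dot Z\|+e_{S/2}(H)^{1/2}$. Since $S'_{22}\preceq2S_{22}+E_{22}$, we can split $S'_{12}=X_1+X_2$ with $X_1S_{22}^{-1}X_1^T\preceq2S'_{11}$ and $\|X_2\|\le\|E\|$. Hence $q_L(S')\le8\langle Z,S'\rangle+5\|E\|^2$. Now use $q_L(H)\le2\|\dot Z\|^2+2q_L(S')$.

For the second inequality, note that

$$D_f\le\zeta:=\langle H,\dot Z\rangle=\|\dot Z\|^2+\langle Z,S'\rangle+\langle S,Z'\rangle .$$

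Using $Z'_{11}\preceq Z_{11}+(\dot Z_{11})_+$, split $Z'_{12}=X_1+X_2$. Then

$$X_1^TZ_{11}^\dagger X_1\preceq Z'_{22},\qquad \bar Z:=\begin{pmatrix}(\dot Z_{11})_+&X_2\\X_2^T&Z'_{22}\end{pmatrix}\succeq0,$$

and the rows of $X_1$ with $z_i=0$ vanish. Both $\|\bar Z\|$ and $\|X_1\|$ are at most $2\|\dot Z\|$. Therefore

$$\langle H,\bar Z\rangle=\langle H-S/2,\bar Z\rangle+\tfrac12\langle S,Z'\rangle\le2\sqrt{e_{S/2}(H)\zeta}+\zeta/2 .$$

The blocks of $\dot Z-\bar Z$ are $-(\dot Z_{11})_-$, $X_1$ and $0$, and $\sum_{z_i>0,\,k}(1+s_k/z_i)(X_1)_{ik}^2\le4\zeta$. By the Cauchy–Schwarz inequality, $\langle H,\dot Z-\bar Z\rangle\le C\sqrt{q_L(H)\zeta}$. Adding the two estimates bounds $\zeta$ as required. □

## 3 A weight function framework

Fix linearly independent $L_1,\dots,L_d\in\mathbb S^N$, with $N\ge3$, and write $\mathcal Lh=\sum h_iL_i$. Set

$$J=\lceil C_*\log_2N\rceil,\qquad r=8J,\qquad\kappa=2^J,\qquad\delta=1/\kappa,\qquad\beta_j=2^{J-j}.$$

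We write $u\lesssim u'$ if $u\le r^Cu'$, where $C$ does not depend on $C_*$. The absolute constant $C_*$ is chosen last, so that $\kappa$ exceeds each of the finitely many fixed powers of $Nr$ that occur below. Note that $d\le N^2$. Unless stated otherwise, $j$ ranges over $0,\dots,2J$.

### 3.1 Construction of the weights

For positive definite $S_j,P_j\in\mathbb S^N$ and $G\in\mathbb S^d$, put

$$U_j=S_j^{-1/2}P_jS_j^{-1/2},\quad T_j=S_j^{1/2}U_j^{1/2},\quad K_{ji}=T_j^{-1}\mathcal L(G^{1/2}\mathbf e_i)T_j^{-T},\quad M_j=\sum_{i=1}^dK_{ji}^2 .$$

With $\chi(u)=r(u^{1/r}-1)-\log u\ge0$, define

$$\Upsilon=\sum_j\beta_j^2\,\mathrm{Tr}\big[\chi(U_j)+M_j^r/r\big]-\log\det G,\qquad\Psi(S_0,\dots,S_{2J})=\min_{(P_j),\,G}\Upsilon .$$

A change of the basis $(L_i)$ alters $\Psi$ only by a constant. To see that the minimum exists, take the matrices $S_0^{-1/2}L_iS_0^{-1/2}$ orthonormal. Using $\log u\le\chi(u)+r$ and $\log u\le u^r/r$, we get

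$$\mathrm{Tr}\,G\le N\|U_0\|_2^2\|M_0\|_2,\qquad\log\det G\le\kappa+\tfrac12\beta_0^2\,\mathrm{Tr}[\chi(U_0)+M_0^r/r].\tag{3}$$

Hence the sublevel sets in $((P_j),G)$ are compact.

Any two points are joined by a *geodesic*

$$s\mapsto\big(S_j^{1/2}e^{sX_j}S_j^{1/2},\ T_je^{sY_j}T_j^T,\ G^{1/2}e^{s\Theta}G^{1/2}\big).$$

Along it, the eigenvalues of $U_j$ and $M_j$ are the squared singular values of

$$e^{-sX_j/2}U_j^{1/2}e^{sY_j/2}\quad\text{and}\quad e^{-sY_j/2}[K_{j1}\cdots K_{jd}]\,(e^{s\Theta/2}\otimes e^{-sY_j/2}).$$

Apply Proposition 2.1 to their dilations, with $\omega=|u|^{2/r}$ and $\omega=u^{2r}$ respectively. The log-determinants are affine in $s$, so $\Upsilon$ is convex along geodesics. Its derivative at $s=0$ is

$$\sum_j\beta_j^2\big[\langle U_j^{1/r}-I,Y_j-X_j\rangle-\langle W_j,Y_j\rangle+\langle Q_j,\Theta\rangle\big]-\mathrm{Tr}\,\Theta,\tag{4}$$

where $W_j=M_j^r+\sum_iK_{ji}M_j^{r-1}K_{ji}$ and $(Q_j)_{ik}=\mathrm{Tr}(M_j^{r-1}K_{ji}K_{jk})$. For the term $\mathrm{Tr}M_j^r/r$ we also have

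$$\pi(0)\le2\langle W_j,Y_j^2\rangle+2\langle Q_j,\Theta^2\rangle.\tag{5}$$

From now on, $((P_j),G)$ denotes a minimizer. The $P_j$ are unique by Proposition 2.1(iii). By (4),

$$V_j:=U_j^{1/r}-I=W_j\succeq0,\qquad\sum_j\beta_j^2Q_j=I.\tag{6}$$

Geodesic convexity then gives

$$\Psi((S'_j))\ge\Psi((S_j))-\sum_j\beta_j^2\big\langle V_j,\log(S_j^{-1/2}S_j'S_j^{-1/2})\big\rangle.\tag{7}$$

Since $\log u\le u-1$, the function $\Psi$ has a supporting affine function at every point. Thus it is also convex in the ordinary sense.

For $S\succeq0$, take $S_j=S+\beta_jI$ and write $X_{(j)}=S_j^{-1/2}XS_j^{-1/2}$. Define

$$\psi(S)=\Psi((S_j)),\qquad\Sigma=\sum_j\beta_j^2S_j^{-1/2}V_jS_j^{-1/2},\qquad\mathcal H(X)=\sum_j\beta_j^2\langle V_j,X_{(j)}^2\rangle.\tag{8}$$

**Proposition 3.1** *The following hold for every $S\succeq0$.*

(i) *$0\preceq V_j\preceq I$, $\ \sum_j\beta_j^2\mathrm{Tr}V_j=2d$, $\ S_j\preceq P_j$ and $P_0\preceq2S_0$.*

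(ii) *$\mathcal H(X)\le r\|X\|^2$, $\ \langle\Sigma,X\rangle^2\le2d\,\mathcal H(X)$ and $\mathcal H(S)\le2d$.*

(iii) *If $H=\mathcal Lh$, then $h^TG^{-1}h\le4\mathcal H(H)$ and $\pm H\preceq3\mathcal H(H)^{1/2}P_j$.*

(iv) *If $S'\succeq S/2$, then $\psi(S')\le\psi(S)+2d\log2$.*

*Proof* Taking traces in (6) gives $\sum\beta_j^2\mathrm{Tr}M_j^r=d$ and $\sum\beta_j^2\mathrm{Tr}V_j=2d$. Hence $\|M_j\|_2^r\le\kappa^3$, so $M_j\preceq2I$. Also $U_j\succeq I$, and $\|V_0\|_2\le2d/\kappa^2$ implies $U_0\preceq2I$.

The map $\Phi(X)=\sum G_{ik}L_iXL_k$ preserves order, and $M_j=T_j^{-1}\Phi(P_j^{-1})T_j^{-T}$. Since $P_0\preceq2\kappa^2S_j\preceq2\kappa^2P_j$,

$$\Phi(P_j^{-1})\preceq2\kappa^2\Phi(P_0^{-1})\preceq4\kappa^2P_0\preceq8\kappa^4S_j .$$

Thus $V_j=W_j\preceq2\kappa^3M_j\preceq16\kappa^7U_j^{-1}$. An eigenvalue $u\ge2$ of $U_j$ has $u^{1/r}-1\ge1/(2r)$, so $u\le\kappa^8=2^r$. This proves (i). Part (ii) follows from (i), $\beta_j\|X_{(j)}\|\le\|X\|$ and the Cauchy–Schwarz inequality.

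For (iii), put $g^2=h^TG^{-1}h$ and $\hat H_j=T_j^{-1}HT_j^{-T}=U_j^{-1/2}H_{(j)}U_j^{-1/2}$. This matrix is a combination of the $K_{ji}$ with coefficient vector of length $g$, so $\hat H_j^2\preceq g^2M_j\preceq2g^2I$. From (6) and $M_j^{r-1}\preceq2M_j^r+2^{1-r}I$,

$$g^2=\sum_j\beta_j^2\langle M_j^{r-1},\hat H_j^2\rangle\le2\sum_j\beta_j^2\langle V_j,\hat H_j^2\rangle+g^2/2 .$$

The last sum is at most $\mathcal H(H)$, because $U_j\succeq I$ commutes with $V_j$. This proves (iii). Part (iv) follows from (7) based at $S'$, since $S_j\preceq2S'_j$. □

### 3.2 Second order estimates

Put $a=1/(20r)$, $e=e_{aS}$ and $D(X)=\psi(S+X)-\psi(S)+\langle\Sigma,X\rangle$. Call $H\in\mathbb S^N$ *small* if $\pm H\preceq\frac a8P_j$ for every $j$.

**Proposition 3.2** *Let $X=H+E$, where $H$ is small and $E\in\mathbb S^N$ is arbitrary.*

(i) *$e(X)\lesssim\mathcal H(X)+\|E\|^2+\delta$.*

(ii) *If $X\succeq-S$, then $\mathcal H(X)\lesssim D(X)+\|E\|^2+\delta$.*

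(iii) *If $X\succeq-S/4$, then $D(X)\lesssim\mathcal H(X)+\|E\|^2+\delta$.*

*Proof* Suppose that the $i$th largest eigenvalue of $X_{(j)}$ is $u>a$. Then $X-aS\succeq u\beta_jI$ on a subspace of dimension $i$. The same holds for $-X$. By the minimax principle,

$$\beta_j^2\sum_{|u|>a}u^2\le e(X),\tag{9}$$

where the sum runs over eigenvalues of $X_{(j)}$.

Split $X_{(j)}=X_j^\flat+X_j^\sharp$ according to whether eigenvalues have modulus at most $1$ or greater than $1$. Put $\mathcal H^\flat=\sum\beta_j^2\langle V_j,(X_j^\flat)^2\rangle$. We claim that

$$e(X)\lesssim\mathcal H^\flat+\|E\|^2+\delta.\tag{10}$$

We count eigenvalues in the manner of the Birman–Schwinger principle. Define $\beta_j$, $S_j$ and $X_{(j)}$ for all integers $j$. Let $k_j$ be the number of eigenvalues of $X_{(j)}$ of modulus greater than $a$. By Sylvester's law of inertia, $k_j$ counts the eigenvalues of $X-aS$ and $-X-aS$ above $a\beta_j$. Hence $e(X)\le4a^2\sum_{j\in\mathbb Z}\beta_j^2k_j$.

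The indices $j>2J$ contribute at most $\delta$ to this sum. For $j\le1$, the bound $P_0\preceq2S_0$ gives $\|H_{(j)}\|_2\le a/2$. So $k_j$ is at most the number of singular values of $E$ above $a\beta_j/2$, and these indices contribute at most $C\|E\|^2/a^2$.

For $2\le j\le2J$, let $\Pi$ be the spectral projector of $U_j$ for $[1,2]$. Then $I-\Pi\preceq2rV_j$ and

$$X_{(j)}=\Pi H_{(j)}\Pi+\big(\Pi E_{(j)}\Pi+X_j^\flat-\Pi X_j^\flat\Pi\big)+\big(X_j^\sharp-\Pi X_j^\sharp\Pi\big).$$

The first term has spectral norm at most $a/4$. The second has squared Frobenius norm at most $\|E\|^2/\beta_j^2+4r\langle V_j,(X_j^\flat)^2\rangle$. Since $S_j\succeq aS_{j-2}$, we have $\mathrm{rank}\,X_j^\sharp\le k_{j-2}$, so the third term has rank at most $2k_{j-2}$. Weyl's inequalities give

$$\beta_j^2k_j\le\tfrac18\beta_{j-2}^2k_{j-2}+Ca^{-2}\big(\|E\|^2+r\beta_j^2\langle V_j,(X_j^\flat)^2\rangle\big).$$

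Summation proves (10), and hence (i). By (7), $D(X)\ge\mathcal H^\flat/4$. By (9), $\mathcal H(X)\le\mathcal H^\flat+r\,e(X)$. Together with (10), these prove (ii).

For (iii), split at the threshold $a$ instead. Write $X_{(j)}=(Y_j+Y_j')/2$, where $Y_j/2$ carries the eigenvalues of modulus at most $a$. By convexity of $\Psi$, it suffices to bound its first order remainder separately for the displacements $S_j^{1/2}Y_jS_j^{1/2}$ and $S_j^{1/2}Y_j'S_j^{1/2}$. In both cases keep $G$ fixed.

For $Y_j'$, also keep $P_j$ fixed. We have $I+Y_j'\succeq I/2$, so $\|U_j^{1/r}\|_2\le3$ along the geodesic. Proposition 2.1(i), with $\Xi=-\log(I+Y_j')$, bounds the change in $\mathrm{Tr}\chi(U_j)$ by

$$\langle V_j,\Xi\rangle+3\|\Xi\|^2\le-\langle V_j,Y_j'\rangle+C\|Y_j'\|^2 .$$

For $Y_j$, give $P_j$ the same displacement as $S_j$. With $\hat Y=U_j^{-1/2}Y_jU_j^{-1/2}$, this moves $P_j$ in the geodesic direction $\log(I+\hat Y)$, whose spectral norm is at most $1/(4r)$. By Proposition 2.1(ii), (5) and (6), the change in $\mathrm{Tr}M_j^r/r$ is at most

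$$-\langle V_j,\hat Y\rangle+Cr\langle V_j,\hat Y^2\rangle\le-\langle U_j^{-1}V_j,Y_j\rangle+Cr\langle V_j,Y_j^2\rangle .$$

The new $U_j-I$ has the spectrum of $e^{\Xi/2}(U_j-I)e^{\Xi/2}$, where $\Xi=-\log(I+Y_j)$. Apply Proposition 2.1(ii) to $\phi(u)=\chi(1+|u|)$. For $u\ge0$ we have $\omega(u)=\frac u{1+u}((1+u)^{1/r}-1)$. This is a product of two increasing concave functions vanishing at $0$, so $\nu=2$. The change in $\mathrm{Tr}\chi(U_j)$ is therefore at most

$$-\langle(I-U_j^{-1})V_j,Y_j\rangle+C\langle V_j,Y_j^2\rangle .$$

The two linear terms add up to $-\langle V_j,Y_j\rangle$. Using (9), we conclude that $D(X)\lesssim\mathcal H(X)+e(X)$. Now apply (i). □

To count work, call a *round* the following: $O(d)$ independent matrix products of order $N$, one Gram matrix and one change of basis for $d$ such matrices, and $O(1)$ eigenvalue decompositions of order $N$ or $d$. A round costs $O(dN^3+d^2N^2)$ operations.

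**Proposition 3.3** *For any $S\succeq0$, matrices $\hat V_j$ with $V_j\preceq\hat V_j\preceq V_j+\kappa^{-8}I$ can be computed in $\lesssim1$ rounds.*

*Proof* This is proved in the Appendix. □

## 4 A weighted semismooth Newton method for inner problems

We first treat the problem

$$\min_{x\in\Re^d}F(x):=c^Tx+f(L(x)),\qquad L(x)=L_0+\mathcal Lx,\tag{11}$$

to which (2) is reduced in Sect. 4.3. For $t>0$ and $z=(x,S)$ with $S\succeq0$, let

$$\mathcal F_t(z)=t^2c^Tx+\tfrac12\|tL(x)+S\|^2+\tfrac12\|x\|^2+\psi(S).$$

This function is strongly convex. Put $\mathrm{gap}_t(z)=\mathcal F_t(z)-\min\mathcal F_t$.

### 4.1 The Newton step

Fix $t$ and $z$. Define $\hat\Sigma$ and $\hat{\mathcal H}$ by (8), with $\hat V_j$ in place of $V_j$. For $z'=(x+h,S+X)$, write $H=t\mathcal Lh$ and

$$|z'-z|^2=\|h\|^2+\hat{\mathcal H}(H)+\|H+X\|^2,$$

$$\ell(z')=(t^2c+x)^Th+\langle tL(x)+S,H+X\rangle-\langle\hat\Sigma,X\rangle .$$

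Let $\rho=a/100$. Call $z'$ *admissible* if $X\succeq-S$ and $\hat{\mathcal H}(H)\le\rho^2$. In that case $H$ is small, by Proposition 3.1(iii).

The same proposition, with $P_0\preceq2\kappa^2S_j$, gives $\|H_{(j)}\|_2\le6\kappa^2\mathcal H(H)^{1/2}$. It follows that

$$\mathcal H(H)\le\hat{\mathcal H}(H)\le2\mathcal H(H),\qquad|\langle\hat\Sigma-\Sigma,X\rangle|\le\delta|z'-z| .$$

The remainder $\mathcal R=\mathcal F_t(z')-\mathcal F_t(z)-\ell(z')$ equals

$$\tfrac12\|h\|^2+\tfrac12\|H+X\|^2+D(X)+\langle\hat\Sigma-\Sigma,X\rangle .$$

Apply Propositions 3.1(ii) and 3.2 to $X=-H+(H+X)$. There is $\Lambda=r^C\ge2$ such that, for admissible $z'$,

$$|z'-z|^2\le\Lambda(\mathcal R+\delta),\qquad\text{and}\qquad\mathcal R\le\Lambda(|z'-z|^2+\delta)\ \text{ if }X\succeq-S/4.\tag{12}$$

We use the model $\ell(z')+\frac12|z'-z|^2$. Put $L^\circ=tL(x)-\hat\Sigma$. For fixed $h$, the model is minimized by $S+X=(L^\circ+H)_-$, with value

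$$\mu(h)=(t^2c+x)^Th+\langle\hat\Sigma,H\rangle+f(L^\circ+H)-\tfrac12\|L^\circ+S\|^2+\tfrac12\|h\|^2+\tfrac12\hat{\mathcal H}(H).$$

Let $g=\nabla\mu(0)$, and let $\mathcal V$ be the generalized Hessian given by

$$h^T\mathcal Vh=q_{L^\circ}(H)+\hat{\mathcal H}(H)+\|h\|^2 .$$

Put $\mu_0=-\mu(0)$, so that $\mu_0\ge\frac12\|S-L^\circ_-\|^2$. If $\hat{\mathcal H}(H)\le\rho^2$, Proposition 3.2(i) gives

$$e_{L^\circ_-/2}(H)\le2e_{S/2}(H)+2\mu_0\lesssim\hat{\mathcal H}(H)+\mu_0+\delta .$$

For such $h$, Proposition 2.2 shows that, after enlarging $\Lambda$, the remainder $\mathcal R'=\mu(h)-\mu(0)-g^Th$ satisfies

$$h^T\mathcal Vh\le\Lambda(\mathcal R'+\mu_0+\delta),\qquad\mathcal R'\le\Lambda(h^T\mathcal Vh+\mu_0+\delta).\tag{13}$$

**Algorithm 4.1 (A weighted semismooth Newton step)**

*Step 1.* Compute the $\hat V_j$, then $g$, $\mathcal V$ and $\gamma=(g^T\mathcal V^{-1}g)^{1/2}$.

*Step 2.* Set $h=-\alpha\mathcal V^{-1}g$ with $\alpha=\min\{1/(2\Lambda),\rho/\gamma\}$. If $\mu(h)>\mu(0)$, reset $h=0$.

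*Step 3.* Set $z'=(x+h,(L^\circ+H)_-)$ and return $z^+=z+(z'-z)/(2\Lambda)$.

**Proposition 4.1** *There is $\Lambda_1=r^C$ such that*

$$\mathrm{gap}_t(z^+)\le\mathrm{gap}_t(z)-\Lambda_1^{-1}\min\{\mathrm{gap}_t(z),1\}+\Lambda_1\delta .$$

*If $h=0$ is imposed in Step 2, then the gap $\bar g$ of $\mathcal F_t(x,\cdot)$ satisfies $\bar g^+\le(1-\Lambda_1^{-1})\bar g+\Lambda_1\delta$.*

*Proof* Let $-\mu_*$ be the minimum of the model over admissible points. Let $\bar z$ be the last admissible point on the segment from $z$ to the minimizer of $\mathcal F_t$. Evaluating the model at $z+(\bar z-z)/\Lambda$ and using (12), we obtain

$$\Lambda\mu_*\ge\mathcal F_t(z)-\mathcal F_t(\bar z)+\frac{|\bar z-z|^2}{2\Lambda}-\delta.\tag{14}$$

Either $\bar z$ is the minimizer or $|\bar z-z|\ge\rho$. So $\min\{\mathrm{gap}_t(z),1\}\lesssim\mu_*+\delta$. The first inequality in (13) gives $\mu_*\le2\mu_0+\delta+\Lambda\gamma^2/4$.

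Let $-\mu_1$ be the model value at the point $z'$ of Step 3. Then $\mu_1\ge\mu_0$. The trial step satisfies $\hat{\mathcal H}(H)\le\rho^2$, so the second inequality in (13) gives $\alpha\gamma^2/2\le\mu_1+\Lambda(\mu_0+\delta)$. Since $\min\{\gamma^2,1\}\lesssim\alpha\gamma^2$, we get $\min\{\mathrm{gap}_t(z),1\}\lesssim\mu_1+\delta$.

Finally, (12) gives $\mathcal F_t(z^+)-\mathcal F_t(z)\le-\mu_1/(2\Lambda)+\Lambda\delta$, which proves the first assertion. If $x$ is frozen, every feasible point is admissible, and (14) becomes $\Lambda\mu_0\ge\bar g-\delta$. This proves the second. □

### 4.2 Path following and convergence analysis

Let $\varepsilon>0$. Suppose that some $x^*$ satisfies

$$\|x^*\|\le R,\qquad F(x^*)\le\inf F+\varepsilon.\tag{15}$$

Put $\Gamma=(R\|c\|)^{1/2}+\|L_0\|+R\|\mathcal L\|$. By rescaling $x$, we assume in the algorithm and proofs of this subsection that $R=1$.

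**Proposition 4.2** *Assume* (15). *There is $\eta\in(0,\rho^2]$, with $1/\eta\lesssim1$, for which the following hold with $\sigma=1+\sqrt{\eta/d}$.*

(i) *If $\mathrm{gap}_t(x,S)\le1$, then $t^2(F(x)-F(x^*))+\frac12\|x\|^2\le6d$.*

(ii) *If $\mathrm{gap}_t(x,S)\le\eta$ and $t^2\varepsilon\le6d$, then $\mathrm{gap}_{\sigma t}(x,\sigma S)\le1$.*

*Proof* Compare $z=(x,S)$ with the midpoint of $z$ and $(x^*,tL(x^*)_-)$. Convexity of the quadratic terms and Proposition 3.1(iv) give

$$-1\le\tfrac{t^2}2\big(F(x^*)-F(x)\big)+\tfrac14(1-\|x\|^2)+2d\log2 .$$

This proves (i). In (ii) it follows that $\|x\|^2\le24d$.

Use the notation of Sect. 4.1 with $\hat V_j=V_j$. For the moment let $\delta\le\eta\le\rho^2$ be arbitrary, and put $\vartheta=\sigma-1$. Consider the convex function $\mathcal G(x',S')=\sigma^{-2}\mathcal F_{\sigma t}(x',\sigma S')$. For feasible $z'$ with $|z'-z|\le\rho$, direct expansion gives

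$$\begin{aligned}\mathcal G(z')-\mathcal G(z)={}&\ell(z')+\tfrac12\|H+X\|^2+\sigma^{-2}\big[\tfrac12\|h\|^2+D(\sigma X+\vartheta S)-D(\vartheta S)\big]\\&-(1-\sigma^{-2})x^Th+(1-\sigma^{-1})\langle\Sigma,X\rangle .\end{aligned}$$

Applying (12) at $z+\sqrt\eta(z'-z)$ gives $-\eta\le\sqrt\eta\,\ell(z')+\Lambda(\eta+\delta)$. Hence $\ell(z')\ge-3\Lambda\sqrt\eta$. The last two terms of the expansion have modulus $\lesssim\vartheta\sqrt d=\sqrt\eta$, by Proposition 3.1(ii).

Both $\vartheta S$ and $\vartheta S-\sigma H$ are small, and $\mathcal H(\vartheta S)\le2\eta$. Proposition 3.2 therefore yields

$$D(\vartheta S)\lesssim\eta,\qquad\mathcal H(H)\lesssim D(\sigma X+\vartheta S)+\|H+X\|^2+\eta .$$

Consequently, for some $\Lambda_2=r^C$ independent of $\eta$,

$$\mathcal G(z')-\mathcal G(z)\ge|z'-z|^2/\Lambda_2-\Lambda_2\sqrt\eta .$$

Choose $\sqrt\eta=\rho^2/(4\Lambda_2^2)$. The right side is positive when $|z'-z|=\rho$. By convexity, the minimizer of $\mathcal G$ lies inside this ball. Thus $\mathrm{gap}_{\sigma t}(x,\sigma S)\le\sigma^2\Lambda_2\sqrt\eta\le1$. □

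Put $k_*=\lceil\Lambda_1\log(2\kappa/\eta)\rceil$, so that $k_*\lesssim1$. The choice of $C_*$ ensures $\Lambda_1^2\delta\le\eta/2$.

**Algorithm 4.2 (A weighted path following method)**

*Step 0.* Set $t=1/(\kappa\Gamma)$ and $z=(0,0)$. Apply Algorithm 4.1 $k_*$ times with $h=0$ imposed.

*Step 1.* Apply Algorithm 4.1 $k_*$ times.

*Step 2.* If $t^2\varepsilon\ge6d$, return $x$. Otherwise replace $(t,S)$ by $(\sigma t,\sigma S)$ and go to Step 1.

**Theorem 4.1** *Algorithm 4.2 stops after $O\big(\sqrt d\,(\log N)^C\log(2+\Gamma^2/\varepsilon)\big)$ Newton steps, each taking $O((\log N)^C)$ rounds. If* (15) *holds, its output satisfies $F(x)\le F(x^*)+\varepsilon$.*

*Proof* The counts follow from the values of $\sigma$ and $k_*$ and from Proposition 3.3.

At the initial $t$, the function $\mathcal F_t$ differs from $\frac12\|x\|^2+\frac12\|S\|^2+\psi(S)$ by at most $C\delta(1+\|x\|^2+\|S\|^2)$. Proposition 3.1(ii) gives $\psi(S)\ge\psi(0)-\sqrt{2dr}\,\|S\|$. Hence $\mathrm{gap}_t(0,0)\le\kappa$, and the minimizer satisfies $\|x\|^2+\|S\|^2\lesssim d$. Replacing its $x$-component by $0$ increases $\mathcal F_t$ by at most $1/2$. By the second part of Proposition 4.1, Step 0 ends with gap at most $\eta+1/2\le1$.

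By the first part of that proposition, Step 1 turns a gap of at most $1$ into a gap of at most $\eta$. Proposition 4.2(ii) maintains the induction, and Proposition 4.2(i) gives the final accuracy. □

### 4.3 A safeguarded semismooth Newton-CG algorithm

We return to (2), with a starting point $y^0$. Dualizing the constraint $\|Z\|_*\le1$ gives

$$\tfrac12\|Y\|^2-\tfrac12\|Y-\Pi_{\mathcal B}(Y)\|^2=\min_{\xi\ge0}\Big\{\xi+\tfrac12\sum_i(\sigma_i(Y)-\xi)_+^2\Big\},$$

where $\sigma_i(Y)$ are the singular values. The minimizing $\xi$ is at most $\|Y\|_2$.

Let $\mathcal Y(y)$ be the dilation of $Y(y)$, and let $v'(y)$ consist of the first $n_1$ entries of $v(y)$. For $x=(y-y^0,\xi)$, define

$$L(x)=\mathrm{Diag}\big(\mathcal Y(y)-\xi I,\ v(y),\ -v'(y),\ -\xi/\sqrt\varepsilon\big),\qquad F(x)=\xi+f(L(x)).\tag{16}$$

This is an instance of (11) with

$$N=m+n+2n_1+n_2+1,\qquad d\le p+1 .$$

To make the $L_i$ independent, restrict $y-y^0$ in (16) to $(\ker\mathcal A^*\cap\ker B)^\perp$. Nothing is lost, since $\theta$ is constant along that kernel.

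For $\xi<0$ we have $F(y-y^0,\xi)\ge F(y-y^0,0)+\xi+\xi^2/(2\varepsilon)$. Therefore

$$-\lambda\theta(y)-\varepsilon/2\le\min_\xi F(y-y^0,\xi)\le-\lambda\theta(y).\tag{17}$$

Put $R_0=2+\|Y(y^0)\|+\|v(y^0)\|+\lambda(\|\mathcal A\|+\|B\|)$. The *auxiliary process* runs Algorithm 4.2 on (16) successively for $R=R_0,R_0^2,R_0^4,\dots$, each time with $\varepsilon=1/R$. Every run is well defined whether or not (15) holds.

As in [4], let

$$\hat\partial^2\theta(y)=-\lambda\big[\mathcal A\,\partial\Pi_{\mathcal B}(Y(y))\mathcal A^*+B^T\partial\Pi_{\mathcal Q^*}(v(y))B\big].$$

**Algorithm 4.3 (A safeguarded semismooth Newton-CG method)** Choose $y^0$, constants $\delta_1,\delta_2,\bar\eta\in(0,1)$ and $\tau\in(0,1]$. For $l=0,1,\dots$ perform the following steps.

*Step 1.* Put $g^l=\nabla\theta(y^l)$ and $\epsilon_l=\delta_1\min\{\delta_2,\|g^l\|\}$. Select $\mathcal V_l\in\hat\partial^2\theta(y^l)$. Use CG to find $\Delta y^l$ with

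$$\|(\mathcal V_l-\epsilon_lI)\Delta y^l+g^l\|\le\min\{\bar\eta,\|g^l\|^{1+\tau}\}.$$

*Step 2.* Advance the auxiliary process by one Newton step. Let $\tilde y^l$ be its current value of $y$.

*Step 3.* Let $y^{l+1}$ maximize $\theta$ over $\{y^l,\ y^l+\Delta y^l,\ \tilde y^l\}$.

We recall the two hypotheses of [4, Theorem 4.2]. The *Slater condition* asks for $(Z,w)$ with $\mathcal AZ+B^Tw=0$, $\|Z\|_*<1$ and $w\in\mathrm{int}\,\mathcal Q^*$. For a solution $\hat y$ of (2), put $\hat Z=\Pi_{\mathcal B}(Y(\hat y))$ and $\hat w=\Pi_{\mathcal Q^*}(v(\hat y))$. *Constraint nondegeneracy* means

$$\mathcal A\,\mathrm{lin}(T_{\mathcal B}(\hat Z))+B^T\mathrm{lin}(T_{\mathcal Q^*}(\hat w))=\Re^p,$$

where $\mathrm{lin}(T)$ is the lineality space of the tangent cone. Under these two conditions, every element of $\hat\partial^2\theta(\hat y)$ is negative definite [4, Proposition 4.3].

**Theorem 4.2** *Suppose that* (2) *has a solution $\hat y$. Let $\{y^l\}$ be generated by Algorithm 4.3 from any $y^0$.*

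(i) *For every $\epsilon>0$, we have $\theta(\hat y)-\theta(y^l)\le\epsilon$ whenever*

$$l\ \ge\ C\sqrt p\,(\log N)^C\,\log\Big(R_0(1+\|y^0-\hat y\|)+\frac1{\lambda\epsilon}\Big).$$

(ii) *If the Slater and constraint nondegeneracy conditions also hold, then $y^l\to\hat y$ and*

$$\|y^{l+1}-\hat y\|=O(\|y^l-\hat y\|^{1+\tau}).$$

*Proof* (i) Consider the first run with $R\ge\bar R:=R_0(1+\|y^0-\hat y\|)+2/(\lambda\epsilon)$. Take $x^*$ corresponding to $\hat y$ and its optimal $\xi\ge0$. Then $\|x^*\|\le R$ and $F(x^*)=-\lambda\theta(\hat y)$, so (17) implies (15). By Theorem 4.1 and (17), the output $y$ of this run satisfies

$$\lambda(\theta(\hat y)-\theta(y))\le\frac3{2R}\le\lambda\epsilon .$$

Step 3 preserves this accuracy afterwards.

In every run $\Gamma\le C\sqrt NR^2$, so the run takes $\lesssim\sqrt p\log R$ steps. The numbers $\log R$ double from run to run, and the run considered has $R\le\bar R^2$. Summation proves (i).

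(ii) By compactness and upper semicontinuity, there is $\alpha_0>0$ such that $-\mathcal V\succeq\alpha_0I$ for all $y$ near $\hat y$ and all $\mathcal V\in\hat\partial^2\theta(y)$. The projections onto $\mathcal B$ and $\mathcal Q^*$ are strongly G-semismooth (see [4, Proposition 2.3] for the former). Hence

$$\nabla\theta(y)=\mathcal V(y-\hat y)+O(\|y-\hat y\|^2).$$

Integration along rays gives $\theta(\hat y)-\theta(y)\ge\frac{\alpha_0}4\|y-\hat y\|^2$ near $\hat y$. Together with concavity and (i), this implies $y^l\to\hat y$.

The same expansion and Step 1 give $\|y^l+\Delta y^l-\hat y\|=O(\|y^l-\hat y\|^{1+\tau})$. Since $\nabla\theta$ is Lipschitz continuous, Step 3 yields, for large $l$,

$$\tfrac{\alpha_0}4\|y^{l+1}-\hat y\|^2\le\theta(\hat y)-\theta(y^l+\Delta y^l)=O(\|y^l+\Delta y^l-\hat y\|^2).\qquad\square$$

*Remark 4.1* The PPA of [4] converges globally when its $k$th inner problem is solved to accuracy $\varepsilon_k^2/(2\lambda_k)$, with $\sum\varepsilon_k<\infty$, under the Slater assumptions made there. Theorem 4.2(i) bounds the number of inner iterations needed for this. The bound is logarithmic in both $\lambda_k$ and $1/\varepsilon_k$.

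### 4.4 Numerical issues

Step 2 of Algorithm 4.3 costs $\tilde O(pN^3+p^2N^2)$ operations. Up to logarithms, this is the cost of a dense interior point step for a linear matrix inequality of order $N$ in $p$ variables. It is generally more expensive than the matrix-free Step 1, and as stated it does not exploit $m\ll n$.

The gain is in the number of successive steps. Up to logarithms, it is a factor $\sqrt{(m+n_2)/p}$ over the interior point bound when $p<m+n_2$, and a factor $\sqrt p$ over the cutting plane bound. We do not claim a smaller total operation count than cutting plane methods. The exponent of $\log N$ has not been optimized, and no numerical experiments are reported.

## 5 Conclusion

We have added a deterministic safeguard to the semismooth Newton-CG method of [4]. On every solvable inner problem, the resulting method needs $\tilde O(\sqrt p)$ iterations per digit of accuracy. Under the hypotheses of [4] it also converges with order $1+\tau$. Theorem 4.1 applies equally to other problems of the form (11), such as the augmented Lagrangian subproblems for semidefinite programming in [14]. Whether the weights can be maintained at the cost of a matrix-free Newton-CG step remains open.

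## Appendix: Proof of Proposition 3.3

Choose the basis as in (3). Here $((P_j),G)$ is a variable, and we minimize the geodesically convex function

$$\mathcal E=\Upsilon+\kappa^{-25}\Big(\sum_j\mathrm{Tr}\,U_j^{-1}+\mathrm{Tr}\,G^{-1}\Big).$$

*The sublevel set.* Start from $P_j=S_0$ and $G=I/d$. There $\mathrm{Tr}M_j=1$ and $I\preceq U_j\preceq\kappa^2I$, so $\mathcal E\le\kappa^3$. By (3), $\mathcal E\ge-\kappa$ everywhere, and on $\{\mathcal E\le\kappa^3\}$ each of its nonnegative terms is at most $3\kappa^3$. Since $\chi(u)+r\ge\frac r2u^{1/r}$, this and (3) bound $\|\log U_j\|_2$ and $\|\log G\|_2$ by $Cr^2$. Any two points of the sublevel set are thus joined by a geodesic whose direction $\Delta=\mathrm{Diag}(Y_0,\dots,Y_{2J},\Theta)$ satisfies $\|\Delta\|_2\le Cr^2$.

*The iteration.* By (4), the gradient with respect to $\Delta$ is $\nabla=\Omega^+-\Omega^-$, where

$$\Omega^+=\mathrm{Diag}\Big((\beta_j^2U_j^{1/r})_j,\ \sum_j\beta_j^2Q_j\Big),$$

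$$\Omega^-=\mathrm{Diag}\Big(\big(\beta_j^2(I+W_j)+\kappa^{-25}U_j^{-1}\big)_j,\ I+\kappa^{-25}G^{-1}\Big).$$

Put $\Omega=\Omega^++\Omega^-$ and $\|\Delta\|_\Omega^2=\langle\Omega,\Delta^2\rangle$. Let $\mathcal D(\Delta)\ge0$ be the first order remainder of $\mathcal E$ along the geodesic. By Proposition 2.1(ii) and (5), there is an absolute constant $C_1\ge4$ such that

$$\mathcal D(\Delta)\le C_1r\|\Delta\|_\Omega^2\quad\text{if }\|\Delta\|_2\le1/(8r).\tag{18}$$

Solve $\Omega\Delta_0+\Delta_0\Omega=2\nabla$ by diagonalizing the blocks of $\Omega$. Then $\gamma_0=\|\Delta_0\|_\Omega$ is the dual norm of $\nabla$. Since $\pm\nabla\preceq\Omega$ and $\Delta_0=2\int_0^\infty e^{-s\Omega}\nabla e^{-s\Omega}ds$, we have $\|\Delta_0\|_2\le1$. Move in the direction $-\Delta_0/(2C_1r)$. This takes $O(J)$ rounds and, by (18), decreases $\mathcal E$ by at least $\gamma_0^2/(4C_1r)$.

*The rate.* Let $\Delta=(Y,\Theta)$ satisfy $\|\Delta\|_2\le1/(8r)$. Proposition 2.1(iii) gives $\langle\Omega^+,(Y,0)^2\rangle\le11r\mathcal D(\Delta)$. Since $\mathrm{Tr}M_j^r$ is convex in $G$ in the ordinary sense,

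$$\mathcal D(0,\Theta/2)\ge\sum_j\beta_j^2\langle Q_j,e^{\Theta/2}-I-\Theta/2\rangle\ge\tfrac1{10}\langle\Omega^+,(0,\Theta)^2\rangle .$$

Geodesic convexity gives $2\mathcal D(0,\Theta/2)\le\mathcal D(\Delta)+\mathcal D(-Y,0)$. Moreover, $\Omega=2\Omega^+-\nabla$, and $|\langle\nabla,\tilde\Delta^2\rangle|\le\gamma_0\|\tilde\Delta\|_\Omega$ whenever $\|\tilde\Delta\|_2\le1$. Applying these facts first to $(Y,0)$, and then with (18) to $(0,\Theta)$, yields

$$\|\Delta\|_\Omega^2\lesssim\mathcal D(\Delta)+\gamma_0\|\Delta\|_\Omega.\tag{19}$$

Now take $\Delta$ to be the direction to a minimizer of $\mathcal E$, multiplied by $\alpha=1/(Cr^3)$ so that $\|\Delta\|_2\le1/(8r)$. Convexity gives

$$0\le\alpha(\mathcal E-\min\mathcal E)\le\gamma_0\|\Delta\|_\Omega-\mathcal D(\Delta).$$

With (19), this implies $\|\Delta\|_\Omega\lesssim\gamma_0$ and then $\mathcal E-\min\mathcal E\lesssim\gamma_0^2$. Each iteration therefore multiplies the gap by at most $1-r^{-C}$. After $\lesssim1$ iterations the gap is below $\kappa^{-22}$.

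*The accuracy.* At a minimizer of $\Upsilon$ we have $U_j\succeq I$. Proposition 3.1(iii), together with $\beta_j\|H_{(j)}\|\le\beta_0\|H_{(0)}\|$, gives $G^{-1}\preceq4r\kappa^2I$. So the terms added in $\mathcal E$ total at most $\kappa^{-22}$ there. The computed point thus satisfies $\Upsilon-\min\Upsilon\le2\kappa^{-22}$.

Let $(Y,\Theta)$ be the geodesic direction from that minimizer to the computed point. If $\|Y_j\|_2\ge\kappa^{-9}$ for some $j$, then convexity and Proposition 2.1(iii) give

$$\Upsilon-\min\Upsilon\ge\frac{\beta_j^2\kappa^{-18}}{11r}\ge\kappa^{-21},$$

a contradiction. Hence the computed matrices $\hat U_j$ satisfy $\exp(-\kappa^{-9})U_j\preceq\hat U_j\preceq\exp(\kappa^{-9})U_j$. By operator monotonicity of $u^{1/r}$, the matrices $\hat V_j=\hat U_j^{1/r}-I+\kappa^{-9}I$ have the required property. □
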